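# The Monte Carlo Lie Group Bayesian Learning Rule Diverges Almost Surely on Every Gaussian Target

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lie group Bayesian learning rule combines reparametrization gradients with the exponential map of a group. It was recently shown to agree with the Bayesian learning rule to first order in the step size. We prove that this agreement cannot be strengthened to a long-run guarantee for the sampled algorithm with a fixed step size. For the affine group and any Gaussian target, the Kullback–Leibler divergence from the iterates to the target tends to infinity with probability one. This holds in every dimension, for every step size and number of Monte Carlo samples, and from every starting point, including the target itself. Symmetric, triangular and diagonal versions of the update diverge as well. Capping the step restores stability without changing any Taylor coefficient of the update at step size zero.

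## 1 Introduction

The Bayesian learning rule (BLR) of Khan and Rue (2023) fits an exponential family to a posterior by natural gradient descent. Its Lie group version (LG-BLR), due to Kıral et al. (2023), moves along one-parameter subgroups and estimates gradients by reparametrization. Kıral et al. (2026) prove that LG-BLR linearizes to BLR whenever both are defined. Their main example is an explicit Monte Carlo algorithm for Gaussians under the affine group.

There are good reasons to expect this algorithm to settle near the posterior when the step size is small. Stochastic BLR converges for conjugate models (Wu and Gardner, 2024). With sampled Hessians and a fixed step, it reaches a neighborhood of a Gaussian target at a geometric rate (Guilmeau et al., 2026). Each of the two ingredients of LG-BLR has also been analyzed separately. Domke et al. (2023) prove convergence for reparametrization gradients with proximal or projected steps. Lai and Chen (2026) prove fixed-step guarantees for an exponential covariance update with sampled Hessians.

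In this work we show that the combination fails. Our main result, Theorem 7, says that on every Gaussian target the sampled LG-BLR almost surely leaves each sublevel set of the objective for good. In dimension one the mean goes to infinity. In higher dimensions the condition number of the covariance does. No fixed step size or sample size prevents this.

Explicit stochastic schemes are known to be unstable when the drift grows superlinearly (Roberts and Tweedie, 1996; Hutzenthaler et al., 2011). Closer to our setting, Tan and Chen (2026) show that discretized ensemble Langevin dynamics on a one-dimensional Gaussian diverges with positive probability from a large initial covariance. Che et al. (2026) observe that an exponential covariance step misbehaves at a large initial covariance, and adapt the step size to avoid this. We know of no earlier divergence theorem for LG-BLR.

The divergence here is caused by the noise. With exact gradients and a standard normal target, each covariance eigenvalue follows $x\mapsto xe^{\alpha(1-x)}$ and converges to $1$ for step sizes $\alpha\le1$. With sampled gradients, a burst of growth can end in a collapse of the scale and a slow recovery. We must therefore show that these recoveries eventually stop bringing the chain back. We do so by finding a quantity that one step can rarely reduce by a large factor, but that $k$ favorable steps raise to a tower of height $k$.

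## 2 Background on the Lie Group Rule

We first recall the algorithm and then write it as a Markov chain in convenient coordinates.

### 2.1 The Sampled Update for Gaussians

**Setup 1.** Let $\ell(\theta)=\frac12(\theta-\theta_*)^\top H(\theta-\theta_*)$ on $\mathbb R^P$, with $H\succ0$. At temperature $\tau>0$ the target is $q_*=\mathcal N(\theta_*,\tau H^{-1})$. A pair $(A,b)$ with $\det A>0$ represents $q=\mathcal N(b,AA^\top)$. Fix $\alpha>0$ and $K\ge1$. Each step draws fresh independent $\varepsilon_1,\dots,\varepsilon_K\sim\mathcal N(0,I)$ and forms

$$
Z=\frac1K\sum_kA^\top\nabla\ell(A\varepsilon_k+b)\,\varepsilon_k^\top,\qquad
y=\frac1K\sum_kA^\top\nabla\ell(A\varepsilon_k+b),\qquad
Y=\frac{\Gamma(Z)-\tau I}{2}.
$$

The next iterate is $(A',b')=(A,b)\exp(-\alpha(Y,y))$, that is,

$$
A'=AT,\qquad b'=b+Ah,\qquad T=e^{-\alpha Y},\qquad h=-\int_0^\alpha e^{-sY}y\,ds .
$$

The linear map $\Gamma$ is one of the following:

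- *full:* $\Gamma(Z)=Z$;
- *symmetric:* $\Gamma(Z)=(Z+Z^\top)/2$;
- *triangular:* $\Gamma(Z)$ is the lower triangular matrix with the same symmetric part as $Z$;
- *diagonal:* $\Gamma(Z)$ is the diagonal part of $Z$.

The full choice is the algorithm of Kıral et al. (2026, Sec. 3.4). The Fisher form sees only the symmetric part of $Y$, so the next two choices represent the same sampled natural gradient. The last is the mean-field rule for the diagonal affine group.

### 2.2 Notation for the Markov Chain

Replacing $(\ell,\alpha)$ by $(\ell/\tau,\alpha\tau)$, and then $(A,b)$ by $(H^{1/2}A,H^{1/2}(b-\theta_*))$, we may assume $\tau=1$ and $q_*=\mathcal N(0,I)$. The pair $C=A^\top A$, $c=A^\top b$ is then a Markov chain, and we call it the *state*. With $\bar\varepsilon=\frac1K\sum\varepsilon_k$ and $M=\frac1K\sum\varepsilon_k\varepsilon_k^\top$,

$$
Z=CM+c\bar\varepsilon^\top,\qquad y=C\bar\varepsilon+c,\qquad C'=T^\top CT,\qquad c'=T^\top(c+Ch). \tag{1}
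$$

Write $E=(\varepsilon_1,\dots,\varepsilon_K)$ and $\chi=1+\max_k|\varepsilon_k|^2$. Let $\rho=\|C\|+|c|$, with the operator norm, so that $\|Z\|,|y|\le\rho\chi$. The letters $L$ and $\kappa$ denote large and small positive constants that may change from line to line. They may depend on $P,K,\alpha,\Gamma$, but never on the state.

The quantity that will diverge is

$$
\Psi=\begin{cases}1+\log(1+|b|),&P=1,\\ 1+\log\big(\|C\|^P/\det C\big),&P\ge2.\end{cases}
$$

For $P\ge2$, let $X$ be the traceless part of $\alpha Y$. Since $\Psi$ is unchanged by scaling $C$, we have $|\Psi'-\Psi|\le2P\|X\|$. For $P=1$ we have

$$
|b'-b|\le\alpha\rho^{3/2}\chi\,e^{\alpha(\rho\chi+1)} \tag{2}
$$

and $|\Psi'-\Psi|\le\log(1+|b'-b|)$. Hence

$$
|\Psi'-\Psi|\le L\rho\chi\qquad\text{if }P\ge2\text{ or }\rho\le1. \tag{3}
$$

We use the inequality of Carbery and Wright (2001). If $Q\ne0$ is a real polynomial of degree at most $d$ in $E$, and $\|Q\|_2^2=\mathbb E Q(E)^2$, then

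$$
\Pr\big(|Q(E)|\le\delta\|Q\|_2\big)\le L\,d\,\delta^{1/d}. \tag{4}
$$

Our degrees are always bounded in terms of $P$ and $K$. Thus $\|Q\|_2$ is comparable to the largest coefficient of $Q$, and in particular $\|Q\|_2\ge\kappa|Q(0)|$.

## 3 A Single Step Cannot Aim at the Target

A long step could in principle undo all earlier growth of $\Psi$. The next lemma shows that this is unlikely, uniformly over the state space.

**Lemma 2.** *There is $\gamma\in(0,1]$ such that $\Pr(\Psi'\le\delta\Psi)\le L\delta^\gamma$ for every state and every $\delta\in(0,1)$.*

We may assume that $\delta$ is small. Since $\Psi'\ge1$, we may also assume $\Psi\ge1/\delta$.

### 3.1 Proof for the Covariance, $P\ge2$

Let $\varphi=\log\operatorname{cond}C$ and $D=2\log\operatorname{cond}T=2\log(\|e^X\|\|e^{-X}\|)$. Submultiplicativity of the condition number gives

$$
\varphi'\ge|\varphi-D|. \tag{5}
$$

Put $\delta_1=2P\delta$. Since $\varphi\le\Psi-1\le P\varphi$, we have $\varphi\ge1/\delta_1$, and it suffices to bound the probability that

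$$
|D-\varphi|\le\delta_1\varphi. \tag{6}
$$

Let $j=\min(P,3)$. We claim that $\|\operatorname{Tr}X^j\|_2\ge\kappa\rho^j$. By homogeneity and compactness, it is enough that the polynomial $\operatorname{Tr}X^j$ be nonzero whenever $C\succeq0$ and $(C,c)\ne0$.

Take all $\varepsilon_k=s\mathbf e_i$. Then $Z=z\mathbf e_i^\top$ with $z_i=s^2C_{ii}+sc_i$, and we can choose $i,s$ so that $z_i\neq0$. For each of the four maps, $\Gamma(Z)$ has real eigenvalues $\lambda_1,\lambda_2,0,\dots,0$ with $\lambda_1+\lambda_2=z_i$ and $\lambda_1\lambda_2\le0$. The square and the cube of its traceless part have traces

$$
(1-\tfrac1P)z_i^2-2\lambda_1\lambda_2,\qquad (1-\tfrac2P)\,z_i\big((1-\tfrac1P)z_i^2-3\lambda_1\lambda_2\big).
$$

This proves the claim.

Set $n=\delta_1^{-1/(16P^4)}$. By (4) and Markov's inequality, outside an event of probability $Ln^{-1/3}$ we have

$$
\|X\|\le n\rho,\qquad|\operatorname{Tr}X^j|\ge\rho^j/n.
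$$

Assume these bounds. Let $\mu_1,\dots,\mu_P$ be the eigenvalues of $X$, and let $\omega=\max\operatorname{Re}\mu_i-\min\operatorname{Re}\mu_i$.

Suppose first that $P=2$ and the eigenvalues are $\pm i\vartheta$ with $\vartheta>0$. Then $2\vartheta^2\ge\rho^2/n$ and $e^{\pm X}=I\cos\vartheta\pm X\sin\vartheta/\vartheta$. So $D\le L\log n$, and (6) fails.

In every other case $\|X\|\le Ln^4\omega$. For $P=2$ this follows from $\operatorname{Tr}X^2=\omega^2/2$. For $P\ge3$ it follows from $|\operatorname{Tr}X^3|\le\sum|\operatorname{Re}\mu_i^3|\le3P\omega\|X\|^2$.

The Schur form bound $\|e^X\|\le e^{\max\operatorname{Re}\mu_i}\sum_{k<P}(2\|X\|)^k/k!$ (Van Loan, 1977), together with the spectral radius lower bound, gives

$$
2\omega\le D\le2\omega+L\log(2+\|X\|).
$$

Therefore (6) implies $\omega\le\varphi$ and $\|X\|\le Ln^4\varphi$. As $n\le1/\delta_1\le\varphi$, it also implies

$$
|2\omega-\varphi|\le\delta_1\varphi+L\log\varphi\le\delta_1^{1/2}\varphi.
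$$

Now consider

$$
Q(E)=\prod_{i_1,i_2,i_3,i_4}\Big(1-\frac{\mu_{i_1}+\mu_{i_2}-\mu_{i_3}-\mu_{i_4}}{\varphi}\Big).
$$

By symmetry in the eigenvalues, this is a real polynomial in $E$ of degree at most $2P^4$. Since $X=0$ at $E=0$, we have $Q(0)=1$. The spectrum is closed under conjugation, so one factor equals $1-2\omega/\varphi$. Every factor has modulus at most $Ln^4$. Thus (6) forces $|Q(E)|\le L\delta_1^{1/4}$, and (4) completes the proof. ∎

### 3.2 Proof for the Mean, $P=1$

Write $A=\sigma$, so that $\rho=\sigma^2+\sigma|b|$. We have $|b|\ge e^{1/(2\delta)}$, and $\Psi'\le\delta\Psi$ implies $|b'|\le|b|^{1/2}$. If $\rho\le\delta^{-1/2}$, then by (2) this requires $\chi>\delta^{-1/4}$, which has probability at most $L\delta^{1/4}$.

Let $\rho>\delta^{-1/2}$. For $Y\neq0$,

$$
b'=\frac QY+\sigma e^{-\alpha Y}\frac yY,\qquad
Q=bY-\sigma y=\tfrac12\sigma^2b\,M+\sigma(\tfrac12b^2-\sigma^2)\,\bar\varepsilon+\text{const}.
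$$

The coefficients show that $\|Q\|_2\ge\kappa\sigma(\sigma^2+b^2)\ge\kappa|b|\rho$. They also show that $y$, and $Y$ plus any constant, have norm at least $\kappa\rho$. Set $n=\delta^{-1/8}\le\rho^{1/4}$. Outside an event of probability $Ln^{-1/2}$,

$$
\rho/n\le|Y|,|y|\le n\rho,\qquad|Q|\ge|b|\rho/n.
$$

If $Y>0$, these bounds give $|b'|\ge|b|/n^2-\rho e^{-\alpha\rho^{3/4}}>|b|^{1/2}$.

If $Y<0$, they give $\log|b'-b|=\log\sigma-\alpha Y+O(\log n)$. So $|b'|\le|b|^{1/2}$ forces $|\alpha Y+\log(|b|/\sigma)|\le L\log n$. By (4), this has probability at most $L(\delta^{1/2}\log n)^{1/2}$. ∎

## 4 Towers of Exponentials

We now turn to the steps that increase $\Psi$. When $c$ is large, the mean-zero term $c\bar\varepsilon^\top$ in (1) can give $Y$ a large negative eigenvalue. The exponential map then produces a state from which this can happen again.

### 4.1 The Amplifying Step

**Lemma 3.** *For every $\eta\in(0,1]$ there are $s_\eta,p_\eta,\kappa_\eta>0$ with the following property. From any state with $|c|\ge\max(s_\eta,\eta\|C\|)$, with probability at least $p_\eta$,*

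$$
|c'|\ge\|C'\|,\qquad|c'|\ge e^{\kappa_\eta|c|},\qquad\max(\Psi,\Psi')\ge\kappa_\eta|c|.
$$

*Proof.* Fix a unit vector $v$. By compactness of the sphere, it suffices to treat states for which $\hat c=c/|c|$ lies within some $\zeta=\zeta(v)>0$ of $v$. Constants in $O(\zeta)$ may depend on $v$.

For the full and symmetric maps put $\tilde v=v$. For the other two put $\tilde v=\mathbf e_i/v_i$, where $i$ is the first index with $v_i\ne0$. In each case

$$
\Gamma(v\tilde v^\top)=w_0l_0^\top,\qquad|w_0|=1,\quad l_0\cdot w_0=1,\quad w_0\cdot v>0,\quad l_0\cdot v>0.
$$

Indeed, $(w_0,l_0)=(v,\tilde v)$ in the first three cases, and $w_0=l_0=\operatorname{sign}(v_i)\mathbf e_i$ in the last.

Let $r=\zeta\eta$, and let $\mathcal W$ be the event that $|\varepsilon_k+r\tilde v|\le r\zeta$ for all $k$. Its probability is positive and independent of the state. Write

$$
-\alpha Y=mN,\qquad m=\frac{\alpha r|c|}2,\qquad N=\frac{I-\Gamma(Z)}{r|c|}.
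$$

We first fix $\zeta$ small and then let $m\to\infty$. All $o(1)$ terms are uniform in the state.

On $\mathcal W$, (1) gives $N=w_0l_0^\top+O(\zeta)$ and $y/|c|=v+O(\zeta)$. Perturbing the simple eigenvalue $1$, we get

$$
N=\nu wl^\top+N_1,\qquad N_1w=0,\quad l^\top N_1=0,\quad|w|=1,\quad l\cdot w=1,
$$

where $(\nu,w,l,N_1)$ is real and within $O(\zeta)$ of $(1,w_0,l_0,0)$. With $\Lambda=e^{m\nu}$, it follows that

$$
T=\Lambda wl^\top+T_1,\qquad h=-R\Lambda w+h_1,\qquad\|T_1\|,|h_1|\le\Lambda^{1/4}.
$$

Here $R=2\,l\cdot y/(r|c|\nu)$ is bounded as $m\to\infty$ and satisfies $R\ge(l_0\cdot v)/\zeta$.

Put $f=w^\top Cw/|c|$ and $z=\Lambda f$. Using $Tw=\Lambda w$, $\|C\|\le|c|/\eta$ and the Cauchy–Schwarz inequality for $C$, we obtain

$$
\frac{w\cdot c'}{\Lambda|c|}=w\cdot\hat c-Rz+o(1)\sqrt z,\qquad
\frac{\|C'\|}{\Lambda|c|}\le2|l|^2z+o(1).
$$

If $z\le1/m$, the first ratio is at least $(w_0\cdot v)/2$ and the second is $o(1)$. If $z\ge1$, the first has modulus at least $(R-2)z\ge(2|l|^2+1)z$, because $\zeta$ is small. In both cases $|c'|\ge\|C'\|$ and $|c'|\ge e^{m/2}$.

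For $P=1$ we then have $|b'|^2=|c'|^2/C'\ge e^{m/2}$. For $P\ge2$, two eigenvalues of $T$ differ in modulus by a factor of at least $e^{m/2}$, so $\varphi+\varphi'\ge m$ by (5). Either way $\max(\Psi,\Psi')\ge m/4$.

It remains to show that $\Pr(\mathcal W\cap\{1/m<z<1\})=o(1)$. The graph of $f$ over $\mathcal W$ is given by

$$
\exists\,\nu,w:\quad|\nu-1|<\tfrac12,\quad Nw=\nu w,\quad|w|^2=1,\quad|c|f=w^\top Cw .
$$

By quantifier elimination with parameters (Bochnak et al., 1998), this graph is described by sign conditions on polynomials in $(E,f)$ whose number and degrees depend only on $P$ and $K$. The graph has empty interior, so the product of the nonzero polynomials among them vanishes on it. This gives a nontrivial relation

$$
\sum_{j\le d}Q_j(E)f^j=0\quad\text{on }\mathcal W,
$$

with $d$ and all degrees bounded.

By (4) and Markov's inequality, with probability $1-o(1)$ every nonzero $Q_j$ satisfies $1/m\le|Q_j(E)|/\|Q_j\|_2\le m$. If $f>0$, the two largest terms of the relation are within a factor $d$ of each other in modulus. Hence $\log f$ is within $L\log m$ of one of the deterministic numbers $(\log\|Q_i\|_2-\log\|Q_j\|_2)/(j-i)$.

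Since $\log z=m\nu+\log f$, the event $1/m<z<1$ then places $\nu$ within $L\log m/m$ of one of boundedly many deterministic numbers $\nu_*\in[\frac12,2]$. On $\mathcal W$ this forces $|\det(\nu_*I-N)|\le L\log m/m$. This determinant is a polynomial in $E$ whose value at $E=0$ is at least $4^{-P}$. By (4), the event has probability $o(1)$. ∎

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$. Define

$$
\mathcal A=\{(C,c):|c|\ge\max(s_*,\|C\|)\}.
$$

For a sufficiently large constant $s_*\ge1$, the event of Lemma 3 with $\eta=1$ keeps the chain in $\mathcal A$ and replaces $x=\kappa_1|c|/2\ge1$ by at least $e^x$. So from any state in $\mathcal A$,

$$
\Pr\big(\text{the chain stays in }\mathcal A\text{ for }k+1\text{ steps and }\textstyle\max_{t\le k+1}\Psi_t\ge\operatorname{tow}(k)\big)\ge p_1^{k+1}. \tag{7}
$$

### 4.2 Reaching the Amplifying Region

The next lemma is uniform over nearly singular $C$. This is needed because such states arise after a collapse.

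**Lemma 4.** *For $0<\rho_0<\rho_1$ there are $n_0$ and $p>0$ such that, from every state with $\rho_0\le\rho\le\rho_1$, the chain enters $\mathcal A$ within $n_0$ steps with probability at least $p$.*

*Proof.* The update (1) is continuous on all pairs $(C,c)$ with $C\succeq0$, and those with $\rho_0\le\rho\le\rho_1$ form a compact set. The samples have a positive density. So it suffices to find, for each such pair, one finite sequence of samples that leads to the interior of $\mathcal A$.

A *zero step*, meaning $E=0$, gives

$$
C'=e^\alpha C,\qquad c'=e^{\alpha/2}(I-\alpha_1C)c,\qquad\alpha_1=\int_0^\alpha e^{s/2}ds.
$$

If $C=0$, repeated zero steps suffice. Otherwise apply zero steps until all nonzero eigenvalues of $C$ exceed $(1+2e^\alpha)/\alpha_1$. If now $Cc\ne0$, each further zero step multiplies the length of a nonzero eigencomponent of $c$ by at least $2e^\alpha$. Then $|c|/\|C\|\to\infty$, and we are done.

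Suppose instead that $Cc=0$. Take a unit vector $a$ with $Ca=\lambda a$ and $\lambda>0$, so that $a\cdot c=0$. Use the samples $\varepsilon_k=sa$. Then $C'c'\ne0$ as soon as $g(s)=a^\top TT^\top(c+Ch)$ is nonzero. With $J=\Gamma(ca^\top)$ and $\alpha_2=\frac12\int_0^\alpha se^{s/2}ds$, differentiation gives

$$
e^{-\alpha}g'(0)=-\tfrac\alpha2\,a^\top(J+J^\top)c+\lambda\big(\alpha_2\,a^\top Jc-\alpha_1\lambda\big).
$$

If the first term vanishes, then $a^\top Jc=0$. Indeed, $a^\top(J+J^\top)c=|c|^2$ for the first three maps, and $J=J^\top$ for the last. So the two terms are not both zero.

A preliminary zero step multiplies the first term by $e^\alpha$ and the second by $e^{2\alpha}$. After at most one such step we therefore have $g'(0)\ne0$. A small $s\neq0$ then gives $C'c'\ne0$ and keeps the nonzero eigenvalues above the threshold, which is the previous case. ∎

## 5 Divergence of LG-BLR

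Two kinds of states are not yet covered: those with small $\rho$, and those where $\rho$ is large and $C$ dominates $c$.

### 5.1 States with Small Gradients

**Lemma 5.** *There are $\rho_0\in(0,1)$ and $L_0$ such that, from any state with $\rho<\rho_0$, the time $S=\min\{t:\rho_t\ge\rho_0\}$ is almost surely finite, and*

$$
\mathbb E\sum_{t<S}|\Psi_{t+1}-\Psi_t|\le L_0,\qquad\Pr(\rho_S>1)\le\tfrac14.
$$

*Proof.* For small $\rho\chi$ we have $T=e^{\alpha/2}I+O(\rho\chi)$ and $h=O(\rho\chi)$. So there is $\kappa_0>0$ such that

$$
\rho\chi\le\kappa_0\quad\Longrightarrow\quad e^{\alpha/4}\rho\le\rho'\le e^{2\alpha}\rho. \tag{8}
$$

If $\rho_0\le e^{-2\alpha}$ is small enough, then $\mathbb E\min(\rho',1)\ge e^{\alpha/8}\rho$ whenever $\rho<\rho_0$. Summing the increments of the bounded process $\min(\rho_t,1)$ gives $\mathbb E\sum_{t<S}\rho_t\le(e^{\alpha/8}-1)^{-1}$. Hence $\mathbb E\sum_{t<S}\rho_t\chi_t\le L$, and (3) gives the first bound.

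On $\{S=\infty\}$ we would have $\rho_t\chi_t\to0$ almost surely, and (8) would make $\rho_t$ grow geometrically. So $S$ is finite. Finally, by (8),

$$
\Pr(\rho_S>1)\le\kappa_0^{-2}\,\mathbb E\sum_{t<S}\rho_t^2\chi_t^2\le L\rho_0,
$$

which is at most $\frac14$ for small $\rho_0$. ∎

### 5.2 States Dominated by the Covariance

Put $\beta=\gamma/5$, with $\gamma$ from Lemma 2.

**Lemma 6.** *There are $\eta,p\in(0,1)$ and $\rho_1$ such that every state with $\rho\ge\rho_1$ and $|c|<\eta\|C\|$ satisfies at least one of the following:*

1. $\Pr(\|C'\|<1)\ge p$;
2. $\mathbb E(\Psi')^{-\beta}\le\Psi^{-\beta}$ *and* $\Pr(\Psi'\ge\Psi+1)\ge p$.

*Proof.* Let $a$ be a unit top eigenvector of $C$, and let $\xi=a^\top Ma$. The law of $\xi$ does not depend on the state, and $\operatorname{Tr}Z\ge\|C\|(\xi-\eta|\bar\varepsilon|)$.

Given a small $p$, choose $\xi_0>0$ and then $\eta$ so that the event $\mathcal F=\{\xi\ge\xi_0,\ \eta|\bar\varepsilon|\le\xi_0/2\}$ has probability at least $1-p$. On $\mathcal F$,

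$$
\log\det C'=\log\det C-\alpha(\operatorname{Tr}Z-P)\le\log\det C-\alpha\rho\xi/4+\alpha P.
$$

For $P=1$ and large $\rho_1$, this gives alternative 1.

Let $P\ge2$ and suppose that alternative 1 fails. Then $\mathcal G=\mathcal F\cap\{\|C'\|\ge1\}$ has probability at least $1-2p$. For large $\rho_1$, on $\mathcal G$,

$$
\Psi'-\Psi\ge\alpha\rho\xi/4-\alpha P-P\log\rho\ge\alpha\rho\xi/8\ge1.
$$

This proves the second half of alternative 2.

Let $W=(\Psi/\Psi')^\beta$ and $x=\min(1,\rho/\Psi)$. We have $W\le1$ on $\mathcal G$, and $W\le1-\kappa x$ on $\mathcal G\cap\{\xi\ge1\}$. Lemma 2 gives $\mathbb EW^4\le L$, and (3) gives

$$
(W-1)_+\le W(1-\Psi'/\Psi)_+\le Lx\,W\chi.
$$

Hölder's inequality on the complement of $\mathcal G$ now yields

$$
\mathbb EW-1\le x\Big(L\sqrt p-\kappa\big(\Pr(\xi\ge1)-2p\big)\Big).
$$

Here $L$ and $\kappa$ do not depend on $p$, so the right side is negative for small $p$. ∎

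### 5.3 Combining the Estimates

We use the supermartingale method for transience (Menshikov et al., 2017), with a slowly varying function of $\Psi$.

First group the steps into *moves*. From a state with $\rho\ge\rho_0$, a move is one step. From a state with $\rho<\rho_0$, it lasts until $\rho\ge\rho_0$ or until $\Psi$ has fallen by more than $4L_0$ from its initial value. By Lemma 5, such a move is finite, and with probability at least $\frac12$ it ends with $\rho\in[\rho_0,1]$.

The bound of Lemma 2 also holds for moves. Indeed, for $\delta\le\frac12$, reducing $\Psi$ to $\delta\Psi$ requires a fall of at least $1/(2\delta)$. In a move from $\rho<\rho_0$, this has probability at most $2L_0\delta$. Define

$$
u=2+\beta\log\Psi.
$$

The decrease of $u$ in one move then has a uniform exponential tail, and so its second moment is at most $L$.

Enlarge $\rho_1\ge2$ so that the event of Lemma 3 sends every state with $\rho\ge\rho_1$ and $|c|\ge\eta\|C\|$ into $\mathcal A$. Call a state *drifting* if $\rho\ge\rho_1$, $|c|<\eta\|C\|$ and alternative 2 holds.

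From every other state, the chain enters $\mathcal A$ within a bounded number $n_1$ of moves with probability bounded below:

- If $\rho_0\le\rho\le\rho_1$, use Lemma 4.
- If $\rho<\rho_0$, one move leads to the first case with probability at least $\frac12$.
- If $\rho>\rho_1$ and $|c|\ge\eta\|C\|$, use Lemma 3.
- Otherwise alternative 1 holds, and every state with $\|C\|<1$ belongs to one of the first three cases.

Together with (7), and after decreasing $p$, every non-drifting state satisfies

$$
\Pr\big(\Psi\text{ reaches }\operatorname{tow}(k)\text{ within }n_1+k+1\text{ moves}\big)\ge p^{k+1}\qquad\text{for all }k, \tag{9}
$$

where $\Psi$ is observed between moves. At a drifting state, $\Psi$ gains at least $1$ with probability at least $p$. Thus any fixed level is reached from any state, within boundedly many moves, with probability bounded below. It follows that $u$ is almost surely unbounded along the moves.

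Next group the moves into *rounds*, and write $u^+$ for the value at the end of a round. From a drifting state, a round is one move. The function $x\mapsto1/(2-\log x)$ is increasing and concave on $(0,1]$. So alternative 2 and Jensen's inequality give $\mathbb E[1/u^+]\le1/u$.

From a non-drifting state, let $k$ be least with $\beta\log\operatorname{tow}(k)\ge2u$, and put $n=n_1+k+1$. The round ends after $n$ moves, or earlier if a move ends with a value outside $(u/2,2u)$.

Let $\Delta$ be the sum of the decreases of $u$ over all $n$ moves, so that $\mathbb E\Delta^2\le Ln^2$. Let $\mathcal S$ be the event in (9). If $\Delta<u/2$, then $u^+\ge u-\Delta$, and moreover $u^+\ge2u$ on $\mathcal S$. Since always $u,u^+\ge2$,

$$
\frac1{u^+}-\frac1u\le\frac{2\Delta}{u^2}-\frac{\mathbf 1_{\mathcal S}}{2u}+\mathbf 1_{\{\Delta\ge u/2\}}.
$$

Taking expectations,

$$
\mathbb E\frac1{u^+}-\frac1u\le\frac{Ln^2}{u^2}-\frac{p^{k+1}}{2u}.
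$$

The height $k$ is $o(\log u)$. Hence the right side is negative for all $u$ above some $u_0$.

Fix $U\ge u_0$. Along the rounds, $1/u$ is a nonnegative supermartingale until $u\le U$. So from a value $u\ge U/\delta$, the probability that any round ends at or below $U$ is at most $\delta$. Outside that event, all later moves end above $U/2$.

Since $u$ is unbounded, we may start the rounds after the first move that ends above $U/\delta$. As $\delta$ and $U$ are arbitrary, $u\to\infty$ almost surely along the moves. Before a move ends, $\Psi$ is at most $4L_0$ below its value at the start of that move. Therefore $\Psi_t\to\infty$ almost surely along all steps.

Finally, for $P\ge2$ some one-dimensional marginal of $q_t$ has a variance whose logarithm tends to infinity in absolute value. For $P=1$, the mass that $q_t$ gives to any bounded interval tends to zero. In both cases the total variation distance to $\mathcal N(0,I)$ tends to one, which forces the KL divergence to infinity. Undoing the normalization of Section 2.2, we have proved our main result.

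**Theorem 7.** *Assume Setup 1, with any $P\ge1$, $K\ge1$, $\alpha>0$, any Gaussian target, any initial $(A_0,b_0)$ and any of the four maps $\Gamma$. Then almost surely*

$$
\operatorname{KL}(q_t\,\|\,q_*)\to\infty\qquad\text{and}\qquad\operatorname{TV}(q_t,q_*)\to1.
$$

*More precisely, $|b_t|\to\infty$ if $P=1$, and $\operatorname{cond}(A_tA_t^\top)\to\infty$ if $P\ge2$.*

If $\Gamma$, $H$ and $A_0$ are all diagonal, each coordinate runs its own one-dimensional chain. In that case every coordinate of the mean diverges.

### 5.4 A Closing Remark on Capped Steps

One might try to understand stability by carrying the comparison with BLR to higher order in $\alpha$. The Taylor expansion does not contain this information. Consider the *capped* rule, which uses the same samples and the step size

$$
s=\min\big(\alpha,\ a_0/(1+\rho)\big).
$$

Che et al. (2026) use a cap of this kind for a related integrator. At each state, the capped rule equals LG-BLR for all sufficiently small $\alpha$, so the two have the same Taylor series at $\alpha=0$.

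**Proposition 8.** *Adopt the normalization of Section 2.2, and let $\Gamma$ be full, symmetric or triangular. There are $a_0,L>0$, depending only on $P$ and $K$, such that for $\alpha\le a_0$ the capped rule satisfies*

$$
\frac1n\sum_{t<n}\mathbb E\min\{1,\operatorname{KL}(q_t\|q_*)\}\le L\Big(\alpha+\frac{\operatorname{KL}(q_0\|q_*)}{\alpha n}\Big).
$$

*Proof.* Let $F(s)$ be the KL divergence after a step of size $s$. With $V=\left(\begin{smallmatrix}Y&y\\0&0\end{smallmatrix}\right)$ and $\hat C=\left(\begin{smallmatrix}C&c\\c^\top&0\end{smallmatrix}\right)$,

$$
F(s)=\tfrac12\operatorname{Tr}\big(e^{-sV^\top}\hat Ce^{-sV}\big)+s\operatorname{Tr}Y+\text{const}.
$$

Thus $\mathbb EF'(0)=-G$, where $G=\frac12\|C-I\|_F^2+|c|^2$. Moreover $|F''(s)|\le L\rho\|V\|^2e^{2s\|V\|}$ and $\|V\|\le L(1+\rho)\chi$. For small $a_0$, the expectation $\mathbb E[\chi^2e^{La_0\chi}]$ is bounded.

Since $(1+\rho)^2\le L(1+G)$, we have $(1+\rho)^3\le L(1+(1+\rho)G)$. After decreasing $a_0$, this gives

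$$
\mathbb EF(s)\le F(0)-sG+Ls^2(1+\rho)^3\le F(0)-\tfrac12sG+L\alpha^2.
$$

If $G\le\frac18$, then $\|C-I\|\le\frac12$, so $F(0)\le LG$ and $\rho\le2$. If $G>\frac18$, then $G/(1+\rho)\ge\kappa$. In both cases $sG\ge\alpha G/(1+\rho)\ge\kappa\alpha\min\{1,F(0)\}$, with $\kappa$ independent of $\alpha$. Summing over the steps proves the bound. ∎

## 6 Discussion

We have shown that the linearization theorem of Kıral et al. (2026) has no long-run counterpart for their sampled Gaussian algorithm at a fixed step size. The group structure keeps every iterate a valid distribution, but the iterates almost surely become singular to the target in the limit. Proposition 8 shows that the failure comes from the long steps, which an expansion at $\alpha=0$ does not see.

Theorem 7 is asymptotic and gives no useful estimate of the escape time. With a small step and a good initialization, the algorithm may look stable for a very long time. The theorem also does not cover decreasing step sizes, momentum, sign-based updates, or estimators whose variance vanishes at the target. Any fixed-step stability theorem for Gaussian LG-BLR over an unbounded horizon must rely on some modification of the basic rule.
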